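# On the Number of Solutions of Conic Linear Complementarity Problems with a Lower Semicontinuous Solution Map

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a linear complementarity problem with an arbitrary matrix over a pointed, closed, convex, semialgebraic cone in $\mathbb R^n$, and suppose that its solution map is lower semicontinuous on its effective domain. We prove that, for some $k\le n$, almost every solvable instance has exactly $2^k$ solutions and no instance has more. Over the real semidefinite cone this number is 1 or 2, whatever the order of the matrices. Over the second-order cone it is 1, 2 or 4, and 4 occurs precisely in even dimensions. The solution map is Hölder on bounded sets, but it need not be Lipschitz or split into continuous branches.

## 1. Introduction

Let $K\subset\mathbb R^n$ be a closed convex cone with dual cone $K^*$. The linear complementarity problem over $K$ with data $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$ asks for a vector $x$ satisfying

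$$x\in K,\qquad Mx+q\in K^*,\qquad \langle x,Mx+q\rangle=0. \tag{1.1}$$

We write $S_M(q)$ for the set of these vectors and put $\operatorname{Dom}S_M=\{q: S_M(q)\ne\emptyset\}$. Lower semicontinuity is always meant relative to this domain. Thus $S_M$ is *l.s.c.* if, whenever $q^i\to q$ within $\operatorname{Dom}S_M$, each $x\in S_M(q)$ is a limit of points $x^i\in S_M(q^i)$.

For $K=\mathbb R^n_+$ and arbitrary $M$, Phung [9] proved that an l.s.c. solution map has finite values and is Lipschitz on its domain. The number of solutions is then constant on the interior of the domain [11], and it equals one if the domain is $\mathbb R^n$ [7]. A block structure of such matrices is derived in [8]. These results rest on the decomposition of the domain into finitely many complementarity cones.

Less is known for nonpolyhedral $K$. The Lipschitz property of semidefinite problems is studied in [1], and Lee and Pham [5] relate lower semicontinuity to Hölder properties for semialgebraic data. The closest work is that of Ma and Sun [6], who extend the polyhedral theorem of [3]. They show that an open discrete normal map has index $\pm1$ at the points of the underlying convex set. Openness requires solvability for all nearby $q$, so their theorem does not apply at the boundary of the domain.

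Here we treat the setting of [9] over nonpolyhedral cones, again with no condition on $M$. Our standing hypothesis is:

**(H)** *The closed convex cone $K$ is semialgebraic, $S_M$ is l.s.c., and $\operatorname{Dom}S_M$ has an interior point.*

The last requirement is automatic for pointed $K$, because $K^*\subset\operatorname{Dom}S_M$. Semidefinite, second-order, copositive and hyperbolicity cones are all semialgebraic.

In Sec. 2 we show that under (H) the problem has a finite generic number $d$ of solutions. The main result, proved in Sec. 3, is that $d$ is a power of two. In Sec. 4 we find all possible values of $d$ for the semidefinite and second-order cones. An example there shows that solutions may be interchanged along loops in the domain, so the main result does not come from a splitting into independent binary choices.

We use freely the basic facts of semialgebraic geometry [2]: stratification into $C^1$ manifolds, dimension theory, the uniform bound on finite fibres, the inequality $\dim(\overline Y\setminus Y)<\dim Y$ for $Y\ne\emptyset$, and the Łojasiewicz inequality. A *regular value* of a continuous semialgebraic map $\mathbb R^n\to\mathbb R^n$ is a point near each preimage of which the map is a $C^1$ diffeomorphism. All points outside a semialgebraic set of dimension less than $n$ are regular values. We also use the theorem of Černavskiĭ and Väisälä [12] in the following form.

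**(CV)** *Let $W\subset\mathbb R^n$ be open and connected, and let $f:W\to\mathbb R^n$ be continuous and open with discrete fibres. Then the points at which $f$ is a local homeomorphism form a connected dense subset of $W$. In particular, $f$ has the same orientation at all these points.*

The projection onto a closed convex set $C$ is denoted by $\Pi_C$, the relative interior by $\operatorname{ri}$, and the Hausdorff distance by $H$.

## 2. Lower Semicontinuity Forces Finite Solution Sets

Put
$$\Gamma=\{(x,y)\in K\times K^*:\langle x,y\rangle=0\},\qquad f(x,y)=y-Mx .$$
We identify $\Gamma$ with $\mathbb R^n$ by the homeomorphism $z=x-y$, whose inverse is given by $x=\Pi_K(z)$. Then $f$ is continuous, semialgebraic and positively homogeneous. Its fibres correspond to the solution sets, and its image $D$ is $\operatorname{Dom}S_M$. Lower semicontinuity says exactly that $f:\mathbb R^n\to D$ is an open map. We assume (H) and begin with two lemmas.

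**Lemma 2.1.** *The map $f$ is proper, its fibres are finite, and $D$ is the closure of its interior.*

*Proof.* Let $D'$ be the set of points with an infinite fibre. It is semialgebraic, of dimension at most $n-1$. The finite fibres have bounded cardinality, so lower semicontinuity makes $D'$ open in $D$. Hence $V=f^{-1}(D')$ is open. The complement of $V$ has an interior point, because $\dim(D\setminus D')=n$.

If $V\ne\emptyset$, then $\partial V$ separates $\mathbb R^n$ and has dimension $n-1$. But $f$ maps $\partial V$, with finite fibres, into $\overline{D'}\setminus D'$, whose dimension is at most $n-2$. Therefore $V=\emptyset$.

The cone $f^{-1}(0)$ is thus $\{0\}$, so $f$ is proper and $D$ is closed. Finally, the image of every open ball has dimension $n$ and hence an interior point. ■

By a *normal domain* we mean a connected component of $f^{-1}(B)$, where $B$ is an open ball. By Lemma 2.1, every point has arbitrarily small normal domains as neighbourhoods. The *multiplicity* $m(z)$ is the largest integer $j$ such that every neighbourhood of $z$ contains $j$ distinct points with a common image. The function $m$ is semialgebraic and upper semicontinuous.

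**Lemma 2.2.** *Let $O$ be a component of $f^{-1}(B)$, where $B$ is an open ball. Then $f(O)$ is a component of $D\cap B$. All regular values in $f(O)$ have the same number $d(O)$ of preimages in $O$, and*
$$\sum_{z\in O\cap f^{-1}(q)}m(z)=d(O)\qquad\text{for every } q\in f(O). \tag{2.1}$$

*Proof.* The set $E=f(O)$ is connected, open in $D$ and closed in $B$. This gives the first assertion.

Choose a closed semialgebraic set $Y$ of dimension at most $n-2$ outside which $\partial D$ is a $C^1$ hypersurface. By Lemma 2.1, $E\setminus Y$ is an $n$-manifold with boundary. It is the image of $O\setminus f^{-1}(Y)$, which is connected since $\dim f^{-1}(Y)\le n-2$. So this manifold has connected interior, and $\operatorname{int}E$ is connected.

Let $W$ be a component of $O\cap f^{-1}(\operatorname{int}E)$. The map $f:W\to\operatorname{int}E$ is proper, open and discrete. By (CV), the number of preimages in $W$ of a regular value is the absolute value of the degree of this map. Summing over $W$ gives $d(O)$.

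By openness, no point has more than $d(O)$ preimages in $O$. It follows that $m(z)=d(O_z)$ for every sufficiently small normal domain $O_z\ni z$. Given $q\in E$, choose disjoint such domains $O_z\subset O$ around the points of $O\cap f^{-1}(q)$. A regular value $q'\in D$ close to $q$ lies in every $f(O_z)$, and all its preimages in $O$ lie in the domains $O_z$. Counting them gives (2.1). ■

**Theorem 2.1.** *Assume* (H).

(a) *There is an integer $d\ge1$ such that $|S_M(q)|\le d$ for all $q$, with equality for all $q\in\operatorname{Dom}S_M$ outside a semialgebraic set of dimension less than $n$.*

(b) *There are $c,\alpha>0$ such that $H(S_M(p),S_M(q))\le c\|p-q\|^\alpha$ for all $p,q\in\operatorname{Dom}S_M$ of norm at most one.*

*Proof.* The preimage of a ball centred at $0$ is star-shaped, hence a normal domain. Lemma 2.2 therefore gives (a) with $d=m(0)$.

Since $f$ is proper and open onto $D$, the map $S_M$ is continuous in the Hausdorff distance. So $H(S_M(p),S_M(q))$ is a continuous semialgebraic function on the compact set of pairs in (b), and it vanishes where $\|p-q\|$ does. The Łojasiewicz inequality gives (b); compare [5]. ■

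## 3. The Number of Solutions Is a Power of Two

**Theorem 3.1.** *Under* (H), *the number $d$ of Theorem 2.1 equals $2^k$ for an integer $k$ with $0\le k\le\dim K$. Moreover, $k=0$ if and only if $\operatorname{Dom}S_M=\mathbb R^n$.*

Each $k\le n$ occurs: take $K=\mathbb R^n_+$ and a nonsingular diagonal matrix with $k$ negative entries. Once finiteness is known, the last assertion can also be deduced from [6].

The proof takes five lemmas, for which we first fix the setting. Passing to the span of $K$, we may assume that $\operatorname{int}K\neq\emptyset$. Then $M$ is nonsingular, since otherwise a fibre through an interior point of $K$ would be infinite. Put $A=-M^{-1}$ and compose $f$ with $A$. From now on
$$f(x,y)=x+Ay,$$
and $D$ is the image of this map, so that $K\subset D$. Lemmas 2.1 and 2.2 remain valid. For $x\in K$ write $m(x)=m(x,0)$ and
$$N(x)=K^*\cap x^\perp,\qquad L(x)=\operatorname{span}N(x),\qquad T(x)=N(x)^* .$$
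The cone $N(x)$ is pointed, and $T(x)$ is the tangent cone of $K$ at $x$.

For a closed convex set $C$ let $f_C(z)=\Pi_C(z)+A(\Pi_C(z)-z)$. Then $f=f_K$ and
$$f_C(a+\sigma\zeta)=a+\sigma f_{(C-a)/\sigma}(\zeta)\qquad(\sigma>0). \tag{3.1}$$
If $C\subset C'$, then
$$\|\Pi_Cz-\Pi_{C'}z\|^2\le\operatorname{dist}(z,C)^2-\operatorname{dist}(z,C')^2. \tag{3.2}$$
In particular, for $a\in C$ and $\sigma\downarrow0$, the projections onto $(C-a)/\sigma$ converge, uniformly on bounded sets, to the projection onto the tangent cone of $C$ at $a$.

We call $e\in K$ a *corner* if the set
$$G(e)=\{w\in N(e):\langle w,Av\rangle>0\ \text{ for all } v\in N(e)\setminus\{0\}\}$$
is nonempty. Every interior point of $K$ is a corner of multiplicity one, with $G(e)=\{0\}$. Let $\Omega=\{(e,w):w\in G(e)\}$, and let $C_\mu$ be the set of corners of multiplicity $\mu$. We shall pass from corners to deeper corners, doubling the multiplicity each time.

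**Lemma 3.1.** *The set $\Omega$ is open in $\Gamma$, and $(e,w)\mapsto m(e)$ is locally constant on it. For $(e,w)\in\Omega$ the following hold.*

(a) *There is $c>0$ such that $\langle w,f(x,y)-e\rangle\ge c\|y\|$ for all $(x,y)\in\Gamma$ with $x$ near $e$. Moreover, $\langle w,p\rangle\ge0$ for all $p\in D$ near $e$.*

(b) *If $f(x,y)=e$, then $N(e)\subset N(x)$, strictly if $y\neq0$, and $\langle w,A\eta\rangle\ge0$ for all $\eta\in N(x)$.*

*Proof.* Since $\Gamma$ is closed, compactness gives $c>0$ such that $\langle w',Ay\rangle\ge c\|y\|$ whenever $w'$ is near $w$, $x\in K$ is near $e$, and $y\in N(x)$. Thus $\Omega$ is open. If also $w'\in K^*$, then
$$\langle w',f(x,y)\rangle\ge c\|y\|. \tag{3.3}$$
Let $O$ be a small normal domain around $(e,0)$. As $f(O)$ is a neighbourhood of $e$ in $D$, (3.3) gives (a). For $(e',w')\in\Gamma$ near $(e,w)$, it also shows that $(e',0)$ is the only preimage of $e'$ in $O$. Hence $m(e')=m(e)$ by (2.1).

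In (b), the points $e+tA\eta=f(x,y+t\eta)$, $t\ge0$, belong to $D$. So $\langle w,A\eta\rangle\ge0$ by (a). Both terms in $\langle w,x\rangle+\langle w,Ay\rangle=0$ are therefore nonnegative, and both vanish. This holds for every $w\in G(e)$. Being relatively open in $N(e)$, the set $G(e)$ spans $L(e)$, whence $N(e)\subset N(x)$. Finally, $\langle w,Ay\rangle=0$ excludes $y\in N(e)\setminus\{0\}$. ■

The next lemma, and the idea of descending on the dimension of normal cones, are taken from Ma and Sun [6, Lemma 3.1]. In the semialgebraic case there is a short proof.

**Lemma 3.2.** *Let $(x,y)\in\Gamma$. If $\dim N(x')\ge\dim N(x)$ for all $(x',y')\in\Gamma$ near $(x,y)$, then $y\in\operatorname{ri}N(x)$.*

*Proof.* Let $Y$ be the set of first components of a small semialgebraic neighbourhood of $(x,y)$. The tangent space at $x'$ of a manifold contained in $K$ is orthogonal to $N(x')$. Hence $\dim Y\le n-\dim N(x)$, and the same bound holds for the tangent cone of the semialgebraic set $Y$ at $x$.

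Let $\xi\in T(x)\cap y^\perp$, and let $\xi_\sigma$ be the projection of $\xi-y$ onto $(K-x)/\sigma$. Then $\xi_\sigma\to\xi$, and the points $(x+\sigma\xi_\sigma,\ y+\xi_\sigma-\xi)\in\Gamma$ tend to $(x,y)$. So $\xi$ is tangent to $Y$. But if $y\notin\operatorname{ri}N(x)$, the cone $T(x)\cap y^\perp$ contains $L(x)^\perp$ and a nonzero vector of $L(x)$. Its dimension then exceeds $n-\dim N(x)$, a contradiction. ■

**Lemma 3.3.** *Let $(e,w)\in\Omega$, $f(x,y)=e$ and $f(e,w)\in\operatorname{int}D$. Let $O_1$ and $O_2$ be neighbourhoods of $(e,w)$ and $(x,y)$ in $\Gamma$. Then every point of $\Gamma$ near $(x,y+w)$ has the form*
$$(x',y'+w'),\qquad\text{where } (e',w')\in O_1,\quad (x',y')\in O_2,\quad f(x',y')=e'. \tag{3.4}$$

*Proof.* Shrink $O_2$ to a bounded open set with $e\notin f(\partial O_2)$. Then shrink $O_1$ to a bounded open subset of $\Omega$ such that $f(e,w)\notin f(\partial O_1)$ and the first components of $\overline{O_1}$ avoid $f(\partial O_2)$. By Lemma 3.1(b), a point (3.4) belongs to $\Gamma$. Its image is $f(e',w')$.

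Take a connected open neighbourhood $W$ of $(x,y+w)$ with $f(W)\subset\operatorname{int}D\setminus f(\partial O_1)$. Let $\Sigma$ be the set of points (3.4) in $W$. The conditions on the boundaries make $\Sigma$ closed in $W$.

The restriction $f|_\Sigma$ is an open map into $\mathbb R^n$. Indeed, consider a point (3.4) of $\Sigma$ and a sequence $p^i\to f(e',w')$. Lower semicontinuity gives preimages $(e^i,w^i)\to(e',w')$ of $p^i$, and then preimages $(x^i,y^i)\to(x',y')$ of $e^i$. For large $i$, the point $(x^i,y^i+w^i)$ lies in $\Sigma$ and has image $p^i$.

Let $W_0\subset W$ be the set where $f$ is a local homeomorphism. Then $\Sigma\cap W_0$ is open and closed in $W_0$. It is nonempty, because the open set $f(\Sigma)$ contains a regular value. By (CV), $\Sigma=W$. ■

**Lemma 3.4.** *Let $g:\mathbb R^n\to\mathbb R^n$ be continuous, semialgebraic and positively homogeneous, with $g^{-1}(0)=\{0\}$. Suppose that a regular value $h$ of $g$ has exactly $\nu\ge1$ preimages. Then there is $\theta>0$ with the following property. If $z\in\mathbb R^n$, $\sigma>0$ and*
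$$\|f(z+\sigma\zeta)-f(z)-\sigma g(\zeta)\|\le\theta\sigma\qquad\text{for }\|\zeta\|\le1,$$
*then the multiplicities of the points of $f^{-1}(f(z))\cap B(z,\sigma)$ add up to $\nu$.*

*Proof.* By translating and dilating the coordinates, assume that $z=f(z)=0$ and $\sigma=1$. Let $3a$ be the minimum of $\|g\|$ on the unit sphere, and scale $h$ so that $\|h\|<a$.

Choose disjoint closed balls $B_1,\dots,B_\nu\subset B(0,1)$, centred at the preimages of $h$, on which $g$ is a diffeomorphism. There is an open ball $V$ around $h$ such that, for small $\theta$, the map $f$ has degree $\pm1$ on each $B_i$ over $V$. In particular $V\subset\operatorname{int}D$. Choose smaller concentric closed balls $B_i'$ with $g(B_i')\subset V$. For small $\theta$ we have $f(B_i')\subset V$, and all $f$-preimages in $B(0,1)$ of points close to $h$ lie in the interiors of the $B_i'$. By (CV), a regular value $h'$ of $f$ close to $h$ has exactly one preimage in each $B_i'$.

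We may assume that $\|h'\|<a$ and $\theta<a/2$. Then $f^{-1}(B(0,2a))$ misses the unit sphere. On the segment from $0$ to the preimage of $h'$ in $B_1'$ we have $\|f\|\le\|h'\|+2\theta<2a$. Thus $0$ and $h'$ lie in the same component of $D\cap B(0,2a)$. Apply Lemma 2.2 to the components of $f^{-1}(B(0,2a))$ that lie in the unit ball and map onto this component, and add the results. ■

We come to the doubling step. Put
$$X_\mu=\{x\in K: x+Ay\in C_\mu\text{ for some }y\in N(x)\setminus\{0\}\}.$$

**Lemma 3.5.** *Let $X$ be a nonempty relatively open subset of $X_\mu$ which is a $C^1$ manifold and on which $\dim N$ is constant. Among the pairs $(x,y)\in\Gamma$ with $x\in X$, $y\ne0$ and $e=f(x,y)\in C_\mu$, take any one for which $\dim N(e)$ is least. Then $x\in C_{2\mu}$. Moreover, there is a subspace $\ell$ such that*
$$L(x)=L(e)\oplus\ell,\qquad \overline{N(x)+\mathbb Ry}=N(e)+\ell . \tag{3.5}$$

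*Proof.* Let $w\in G(e)$. For $(e',w')\in\Gamma$ near $(e,w)$, the point $e'$ lies in $C_\mu$ and has a preimage near $(x,y)$. So $\dim N(e')\ge\dim N(e)$ by minimality, and Lemma 3.2 gives $G(e)\subset\operatorname{ri}N(e)$.

The convex set of all $w\in L(e)$ that are positive on $A(N(e)\setminus\{0\})$ thus meets $N(e)$ and misses its relative boundary. Hence it equals $G(e)$. In particular it contains no line, so the bilinear form $\langle w,Av\rangle$ is nondegenerate on $L(e)$. By duality,
$$N(e)=\{v\in L(e):\langle w,Av\rangle\ge0\text{ for all }w\in G(e)\}. \tag{3.6}$$
Put
$$\ell=\{\eta\in L(x):A\eta\perp L(e)\},\qquad T=T(x),\qquad u=Ay=e-x .$$
Then $L(x)=L(e)\oplus\ell$ and $y\in\ell$. Since $N(x)\cap u^\perp=N(e)$, the tangent cone of $T$ at $u$ is $T(e)$. For $0<\delta\le1$ the points $e_\delta=x+\delta u$ satisfy $N(e_\delta)=N(e)$, so they lie in $C_\mu$ by Lemma 3.1. Fix $w\in G(e)$.

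*Step 1. If $\eta,\eta'\in\ell$ and $A\eta\in T$, then*
$$y+\eta+\varepsilon(\eta'+w)\in N(x)\qquad\text{for all small }\varepsilon>0. \tag{3.7}$$

For $t\in[0,1]$ put
$$y_t=y+t(\eta+\varepsilon\eta')+\varepsilon w,\qquad a_t=x+\delta A(y_t-\varepsilon w),\qquad K_t=\frac{K-a_t}{\delta\varepsilon}.$$
As $\delta\downarrow0$, the set $K_t$ tends to $\varepsilon^{-1}(T-u-tA\eta)-tA\eta'$. We have
$$\varepsilon^{-1}(T-u)\subset\varepsilon^{-1}(T-u-tA\eta)\subset T(e),$$
and $T(e)$ is invariant under translation by $tA\eta'$. By (3.2), taking first $\varepsilon$ and then $\delta$ small makes $\Pi_{K_t}$ as close as we please to $\Pi_{T(e)}$ on a given bounded set, uniformly in $t$.

Choose $\rho\in(0,1)$ so that $N(e)$ contains the closed ball of $L(e)$ with centre $w$ and radius $\rho$, and so that $\langle w',Av\rangle>0$ whenever $\|w'-w\|\le2\rho$, $\|v\|=1$ and $\operatorname{dist}(v,N(e))\le\rho$. Consider the balls
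$$O_t=\{a_t+\delta\varepsilon\zeta:\|\zeta+w\|<\rho\}$$
as subsets of $\Gamma$. For $\varepsilon$ and then $\delta$ small, they have the following properties.

(i) The point $p_t=x+\delta Ay_t$ lies in $\operatorname{int}D$ and not in $f(\partial O_t)$.

(ii) Every $(e',w')\in O_t$ belongs to $\Omega$, with $e'\in C_\mu$ and $e'\ne x$.

To see this, let $P$ be the orthogonal projection onto $L(e)$. For $\|\zeta+w\|\le\rho$ we have $\Pi_{T(e)}\zeta=\zeta-P\zeta$. On this ball $f_{T(e)}$ is therefore the linear isomorphism $\zeta\mapsto\zeta-P\zeta-AP\zeta$, which sends $-w$ to $Aw$. Now (i) follows from (3.1) and the stability of the degree.

For (ii), let $\pi=\Pi_{K_t}\zeta$, so that $e'=a_t+\delta\varepsilon\pi$ and $w'=\delta\varepsilon(\pi-\zeta)$. Then $\|\pi-\zeta-w\|\le2\rho$. A unit vector $v\in N(e')$ satisfies $\Pi_{K_t}(\pi-v)=\pi$. So it is within $\rho$ of the vector $\Pi_{T(e)}(\pi-v)-(\pi-v)\in N(e)$, and $(e',w')\in\Omega$. The union of the $O_t$ is connected and contains $(e_\delta,\delta\varepsilon w)$, whence $m(e')=\mu$. Finally, $(e'-x)/\delta=u+tA\eta+O(\varepsilon)$. The vector $u+tA\eta$ is never zero, since it has positive inner product with each element of $N(x)\setminus N(e)$. This proves (ii).

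Let $J$ be the set of $t\in[0,1]$ for which
$$\delta y_t=y'+w'\qquad\text{with } y'\in N(x),\quad (x+Ay',w')\in O_t .$$
For such $t$, Lemma 3.1(b) gives $y_t\in N(x)$. Clearly $0\in J$. Since $f(x+Ay',w')=p_t$, property (i) shows that $J$ is closed.

Let $t\in J$. By (i), (ii) and Lemma 3.3, every point of $\Gamma$ near $(x,\delta y_t)$ has its first component in $X_\mu$, hence in $X$. Lemma 3.2 gives $y_t\in\operatorname{ri}N(x)$. Thus $(x,\delta y_s)\in\Gamma$ for $s$ near $t$. Apply Lemma 3.3 again, with $O_1$ so small that it lies in $O_s$ for all $s$ near $t$. It shows that $J$ contains a neighbourhood of $t$ in $[0,1]$. Hence $1\in J$, which is (3.7).

*Step 2. The point $x$ is a corner, and (3.5) holds.*

Letting $\varepsilon\to0$ in (3.7) and scaling $\eta$, we obtain
$$\eta\in\ell,\quad A\eta\in T\quad\Longrightarrow\quad\eta\in N(x). \tag{3.8}$$
Applied to $\pm\eta$, this gives
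$$\eta\in L(x),\quad A\eta\perp L(x)\quad\Longrightarrow\quad\eta=0. \tag{3.9}$$

Suppose that $\eta\in N(x)$ and $-A\eta\in T$. Then $\langle w',A\eta\rangle\le0$ for $w'\in G(e)$, and Lemma 3.1(b) gives the reverse inequality. So $\eta\in\ell$, and (3.8) yields $-\eta\in N(x)$, that is, $\eta=0$. Thus the image under $A$ of a compact convex base of $N(x)$ misses $-T$. Strict separation of these two sets produces an element of $G(x)$.

Let $R=\overline{N(x)+\mathbb Ry}$. By (3.7) with $\eta=0$ we have $\ell+w\subset R$. Hence $\ell\subset R$ and $N(e)+\ell\subset R$. Conversely, write an element of $N(x)$ as $v+\eta$ with $v\in L(e)$ and $\eta\in\ell$. Lemma 3.1(b) and (3.6) give $v\in N(e)$. As $y\in\ell$, this proves (3.5).

*Step 3. We have $m(x)=2\mu$.*

Let $O$ be a small normal domain around $(x,0)$. By (2.1), for small $\delta$ the number $m(x)-\mu$ is the sum of the multiplicities of the preimages $(x',y')\in O$ of $e_\delta$ with $y'\ne0$.

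These preimages have $x'\in X$. Since $x$ is a corner, Lemma 3.1(a) gives $\|y'\|+\|x'-x\|=O(\delta)$. Let $(\xi,\eta)$ be a limit of $\bigl((x'-x)/\delta,\ y'/\delta-y\bigr)$ as $\delta\downarrow0$. Then $\xi$ is tangent to $X$, so $\xi\perp L(x)$. Also $\eta\in L(x)$ and $\xi+A\eta=0$. By (3.9), $\xi=\eta=0$. All the preimages in question are therefore within $o(\delta)$ of $z_\delta=x-\delta y$.

Consider the maps
$$\zeta\longmapsto\frac{f(z_\delta+\delta\varepsilon\zeta)-e_\delta}{\delta\varepsilon}. \tag{3.10}$$
As $\delta\downarrow0$, they converge uniformly on bounded sets to $\varepsilon^{-1}\bigl(f_T(-y+\varepsilon\zeta)-u\bigr)$. We have $\Pi_T(z)=z+\Pi_{N(x)}(-z)$, and $R$ is the tangent cone of $N(x)$ at $y$. So, as $\varepsilon\downarrow0$, these limits converge in turn to $f_{R^*}$.

We compare $f_{R^*}$ with $f_{T(e)}$. By (3.5), $R^*=T(e)\cap\ell^\perp$. If $\eta\in\ell$ and $A\eta\perp\ell$, then $\eta=0$ by (3.9). Hence $\mathbb R^n=\ell^\perp\oplus A\ell$. As $A\ell\subset L(e)^\perp$, the rule
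$$(\xi,\ v+\eta)\longmapsto(\xi+A\eta,\ v)\qquad(\xi\in R^*,\ v\in N(e),\ \eta\in\ell)$$
is a bijection from the complementary pairs of $R^*$ onto those of $T(e)$. It preserves the value $\xi+A\eta+Av$. Thus the fibres of the two maps over any point have the same cardinality. The fibre of $f_{T(e)}$ over $0$ is $\{0\}$, as one sees by taking the inner product with $w$.

Choose a common regular value of the two maps in $\operatorname{int}T(e)$. It has the same number $\nu\ge1$ of preimages under both. Lemma 3.4 at the point $(e,0)$, with $g=f_{T(e)}$, gives $\nu=\mu$.

Now apply Lemma 3.4 to (3.10), with $g=f_{R^*}$, taking first $\varepsilon$ and then $\delta$ small. The ball $B(z_\delta,\delta\varepsilon)$ lies in $O$ and contains all preimages of $e_\delta$ in $O$ except $(e_\delta,0)$. Therefore $m(x)-\mu=\nu=\mu$. ■

*Proof of Theorem 3.1.* The set $X_\mu$ is semialgebraic, so each of its nonempty relatively open subsets contains a set $X$ as in Lemma 3.5. Hence $X_\mu\cap C_{2\mu}$ is dense in $X_\mu$.

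Let $Z_\mu=\{x\in K:m(x)\ge\mu\}$, a closed set. We have $Z_1=K=\overline{C_1}$. Assume that $Z_\mu=\overline{C_\mu}$, and let $m(x)>\mu$. By (2.1), every $e\in C_\mu$ near $x$ has a preimage near $(x,0)$ other than $(e,0)$. Consequently
$$Z_{\mu+1}\subset\overline{X_\mu}\subset\overline{C_{2\mu}}\subset Z_{2\mu}, \tag{3.11}$$
and these four sets coincide. By induction this holds for $\mu=1,2,4,\dots$. So every value of $m$ on $K$ is a power of two. In particular $d=m(0)=2^k$.

Since $Z_{2\mu}\subset\overline{C_\mu}\setminus C_\mu$, the dimensions of the nonempty sets $Z_1,Z_2,Z_4,\dots,Z_{2^k}$ strictly decrease. Thus $k\le\dim K$.

If $D=\mathbb R^n$, Lemma 3.1(a) shows that no boundary point of $K$ is a corner. Then $C_2=\emptyset$ and $k=0$. Conversely, if $k=0$, then $f$ is injective and proper, hence surjective by invariance of domain. ■

We do not know whether Theorem 3.1 holds for arbitrary pointed closed convex cones.

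## 4. The Semidefinite and Second-Order Cones

Let $\mathbb S^r_+$ be the cone of real symmetric positive semidefinite matrices of order $r$, with the trace inner product. Let $\mathbb L^n=\{(x_0,\bar x)\in\mathbb R\times\mathbb R^{n-1}:x_0\ge\|\bar x\|\}$. Both cones are self-dual, and $M=I$ gives $d=1$.

*Example 4.1.* On $\mathbb S^r_+$ let $Mx=x-2(\operatorname{tr}x)I$. If $q$ has eigenvalues $\lambda_i$, the solutions of (1.1) are the matrices $\Pi_K(2sI-q)$, where
$$\sum_i\max(2s-\lambda_i,0)-s=0 .$$
The left side has slope $-1$ for $s<\lambda_{\min}/2$ and slope at least $1$ afterwards. Its minimum is $-\lambda_{\min}/2$. So the domain is $K$, and there are two roots, which depend continuously on $q$ and coincide exactly on $\partial K$. Thus $S_M$ is l.s.c. and $d=2$. The same computation, with the eigenvalues $q_0\pm\|\bar q\|$, applies to $\mathbb L^n$ and $M=\operatorname{diag}(-3,1,\dots,1)$.

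*Example 4.2.* Let $n=2j+2\ge4$. Write $\mathbb R^n=\mathbb R\times\mathbb R\times\mathbb C^j$, and take $K=\mathbb L^n$ and
$$M(a,b,c)=(-a,-b,ic).$$
Then $A(a,b,c)=(a,b,ic)$ and $D=K$. A point $p=(1,b,c)\in K$ has the preimages $(p,0)$ and $(0,A^{-1}p)$. Every other preimage has the form
$$x=\tfrac{1+\tau}2(1,\beta,\gamma),\qquad y=\tfrac{1-\tau}2(1,-\beta,-\gamma),\qquad \beta^2+\|\gamma\|^2=1,\quad|\tau|\le1 .$$
The equation $x+Ay=p$ reads $\tau\beta=b$ and $\bigl(1+\tau-i(1-\tau)\bigr)\gamma=2c$. Eliminating $\gamma$ leaves the single complex equation
$$(\tau+i\beta)^2=(b+i)^2+2\|c\|^2 . \tag{4.1}$$
Its roots satisfy $|\tau|<1$ for $p\in\operatorname{int}K$ and $|\tau|=1$ for $p\in\partial K$.

The unordered pair of square roots of a complex number varies continuously. So $S_M$ is l.s.c. and $d=4$. At $b=0$, $\|c\|^2=\frac12$, the two roots of (4.1) merge at a square-root rate, and a small loop around this set interchanges them. Hence $S_M$ is not Lipschitz, in contrast with [9], and it is not a union of continuous single-valued maps on its domain.

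The next two theorems show that these examples exhaust the possible values of $d$.

**Theorem 4.1.** *Let $K=\mathbb S^r_+$ and let $M$ be any linear map on the symmetric matrices. If $S_M$ is l.s.c., then (1.1) has at most two solutions for every $q$. The same holds for $K=\mathbb R^l\times\mathbb S^r_+$ under* (H).

The second case covers the Karush–Kuhn–Tucker systems of quadratic semidefinite programs, convex or not.

*Proof.* Free variables can be eliminated. In $x+Ay=p$ the first $l$ equations merely determine them, and the other equations form a system of the same kind over $\mathbb S^r_+$. Its solution map is l.s.c., and its matrix is nonsingular because the fibres are finite. So let $K=\mathbb S^r_+$ and suppose that $d\ge4$. Then $X_2\ne\emptyset$ by (3.11). Take $X,x,y,e$ as in Lemma 3.5, with $\mu=2$.

We have $0\ne\ker e\subsetneq\ker x$. The tangent cone of $N(x)$ at $y$ consists of the elements of $L(x)$ that are positive semidefinite on $\ker x\cap\ker y$. By (3.5) its lineality space is $\ell$. Comparing codimensions gives $\dim(\ker x\cap\ker y)=\dim\ker e$. If $v\in\ker e\cap\operatorname{range}y$, then $vv^T\in L(e)\cap\ell=\{0\}$. Hence
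$$\ker x=\ker e\oplus\operatorname{range}y, \tag{4.2}$$
and $j=\operatorname{rank}y$ satisfies $1\le j\le r-1$.

Every $e'\in K$ near $e$ and of the same rank belongs to $C_2$ and has a preimage $(x',y')$ near $(x,y)$. Lemma 3.5 applies to all these pairs. So they satisfy the analogue of (4.2) and lie in the manifold $\mathcal P$ of complementary pairs having the same ranks as $(x,y)$. Both $\mathcal P$ and the set of these $e'$ have dimension $n-\dim L(e)$, where $n=r(r+1)/2$. The pairs in question therefore include a nonempty open subset of $\mathcal P$.

For such a pair, $Ay'=e'-x'$ annihilates $\ker e'$. By (4.2),
$$\ker x'\subset\operatorname{range}y'+\ker(Ay').$$
Fix $y'$ and vary $x'$. Then $\ker x'$ runs through an open set of subspaces properly containing $\operatorname{range}y'$, and these subspaces span $\mathbb R^r$. Thus $\operatorname{rank}(Ay')\le j$ for all $y'$ in a nonempty open subset of the matrices of rank $j$.

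The variety $V_j$ of complex symmetric matrices of rank at most $j$ is irreducible, with singular locus $V_{j-1}$ [4, Lecture 22]. The subset just found is Zariski dense in $V_j$. Since $A$ is nonsingular, $AV_j=V_j$, and passing to singular loci gives $AV_1=V_1$. The real matrices of rank one form the two connected sets $\{\pm vv^T:v\ne0\}$, so $AK=\pm K$. The sign is positive, because $\langle w,Aw\rangle>0$ for $w\in G(e)$. Every linear automorphism of $\mathbb S^r_+$ is a congruence [10]. Hence $Ay=UyU^T$ with $U$ nonsingular, and $D=K$.

If $v^TUv=0$ for some $v\neq0$, then for $y=vv^T$ the pairs $(tAy,(1-t)y)$, $0\le t\le1$, lie in one fibre. This is impossible, so after a change of sign $U+U^T$ is positive definite.

For positive definite $p$, the preimages of $p$ correspond bijectively to the real invariant subspaces of $U^{-1}p$, much as in the theory of Riccati equations. Indeed, let $p=x+UyU^T$ with $(x,y)\in\Gamma$, and put $E=\operatorname{range}y$. Then $pE=UE$. The ranges $E^\perp$ and $UE$ of the two summands are complementary, so $E$ determines the summands. Conversely, if $pE=UE$ and the columns of $B$ form a basis of $E$, then $UyU^T=pB(B^TpB)^{-1}B^Tp$ defines a preimage with $\operatorname{range}y=E$.

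Take $p=\operatorname{diag}(1,\varepsilon,\dots,\varepsilon^{r-1})$ with $\varepsilon>0$ small. All principal minors of $U$ are positive, so the roots of $\det(p-\lambda U)$ have the orders $1,\varepsilon,\dots,\varepsilon^{r-1}$. They are therefore real and simple, and $d\ge2^r$.

Now consider $p=U+U^T$. If $U$ is symmetric, the fibre over $p$ is infinite, since $r\geq2$. Otherwise $U^{-1}p$ has a nonreal eigenvalue, and this persists near $p$. A real matrix with finitely many invariant subspaces has one for each monic real divisor of its characteristic polynomial. So all fibres near $p$ have at most $2^{r-1}$ points. Either case contradicts Theorem 2.1. ■

**Theorem 4.2.** *Let $K=\mathbb L^n$ with $n\ge3$, and let $S_M$ be l.s.c. Then $d\in\{1,2\}$ if $n$ is odd, and $d\in\{1,2,4\}$ if $n$ is even. All these values occur.*

*Proof.* In view of the examples, it suffices to show that $d\ge4$ forces $d=4$ and $n$ even. By (3.11), $X_2\neq\emptyset$. The cone $N(e)$ is a ray for every $e\in\partial K\setminus\{0\}$, so Lemma 3.1(b) gives $X_2=\{0\}$. Lemma 3.5 then gives $d=m(0)=4$.

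Take $e\in C_2$ with a preimage $(0,y)$, $y\ne0$. Every $e'\in\partial K$ near $e$ lies in $C_2$ and has a preimage near $(0,y)$, which must be $(0,A^{-1}e')$. By Lemma 3.1(a), $e'\notin\operatorname{int}D$, so $A^{-1}e'\in\partial K$. Thus $A^{-1}$ maps an open piece of $\partial K$ into $\partial K$. Since the quadric $x_0^2=\|\bar x\|^2$ is irreducible, it follows that $AK=K$ and $D=K$.

As in the preceding proof, finiteness of the fibres gives $\langle y,Ay\rangle>0$ on $K\setminus\{0\}$. Hence the map induced by $A$ on the sphere of boundary rays sends no point to its antipode. It has degree one, and so $\det A>0$.

The open set $W=\{(x,y)\in\Gamma:x\ne0,\ y\neq0\}$ is connected. On it, $x$ and $Ay$ are nonparallel vectors of $K$, so $f(W)\subset\operatorname{int}K$. A regular value $p\in K$ has four preimages. The point $(p,0)$ has index $1$, and $(0,A^{-1}p)$ has index $\operatorname{sign}\det(-A)=(-1)^n$. The other two lie in $W$ and have equal indices by (CV). The proper map $f$ is not surjective, so its degree is zero. Therefore $1+(-1)^n\pm2=0$, and $n$ is even. ■
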